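\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fg}{\mathfrak{g}}
\begin{document}

\title[The heat equation with boundary noise]{The heat equation for a finite rod with boundary noise: conformal invariance and Gaussian rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the stationary temperature of a finite rod with complex white noise as Dirichlet data is exactly a hyperbolic Gaussian analytic function on a square, so that its law is conformally invariant. Conversely, a conformally invariant equilibrium of the heat equation on that square with a finite first moment is a random multiple of this Gaussian function, whatever the boundary data. The converse reflects a general fact: a M\"obius invariant random analytic function on the disc with finite variance is a scale mixture of Gaussian ones as soon as it is an equilibrium of one linear evolution equation whose generator is continuous and lies outside the complex span of the identity and the M\"obius generators. We determine the simply connected plane domains on which the heat equation has an invariant equilibrium with finite variance. We also obtain every hyperbolic Gaussian analytic function on the disc, and hence the determinantal process of Peres and Vir\'ag, from a rod of variable cross section, and we treat the half space in any dimension.
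\end{abstract}

\maketitle

\section{Introduction}
Consider a rod of length 1 whose ends are held at complex valued temperatures $u_\ell,u_r$,
\begin{equation}\label{rod}
\partial_t w-\partial_{xx}w=0\quad(0<x<1),\qquad w(0,t)=u_\ell(t),\quad w(1,t)=u_r(t).
\end{equation}
At every time after the initial one, the solution extends analytically to the square
$$Q=\{x+iy:\ |y|<x,\ |y|<1-x\},$$
and this domain is optimal \cite{martin,darde}. After the works \cite{hart,orsoni,kellay}, it was proved in \cite{HO} that the states reachable with $L^2$ controls form the Bergman space $A^2(Q)$. For the half line, the link with Bergman spaces goes back to \cite{AHS}.

In \cite{LG}, L\'opez-Garc\'{\i}a described the reachable space at time $T$ as a reproducing kernel Hilbert space. He wrote its kernel as a double series, split the space into two parts corresponding to $u_r=\pm u_\ell$, and asked for a more manageable description.

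A reproducing kernel is also a covariance. Up to a constant factor, the kernel in \cite{LG} is the covariance of the solution of (\ref{rod}), started from rest, when the controls are white noises. This stochastic problem was introduced in \cite{DZ}, and the regularity of its solution in weighted Bergman spaces is studied in \cite{MRT}. The set of reachable states does not determine the law of the solution, so we ask what this law is and what singles it out.

We find that the stationary law is invariant under all conformal automorphisms of $Q$, a symmetry which the equation itself does not have. It is the law of one of the hyperbolic Gaussian analytic functions (GAFs), see \cite{HKPV}. Our main results (Theorems \ref{unique} and \ref{rigid}) go in the opposite direction. Under a first or second moment condition, \emph{conformal invariance and equilibrium together force the law to be Gaussian}, up to a random constant factor. Nothing is assumed about the boundary data.

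The closest results we know are the following. Within the Gaussian class, the functions with invariant zero sets are classified by Calabi rigidity \cite{sodin,HKPV}. Outside that class there are many invariant functions, such as products and determinants of GAFs \cite{krish}. In \cite{HHJK} it is shown that the heat flow, for a limited time, preserves the \emph{planar} GAF up to a dilation and an explicit factor, and the motion of the zeros is studied. Theorem \ref{rigid} is similar in spirit to the principle in physics that a conformal field theory with a higher spin symmetry is free \cite{MZ}.

Two of our tools are borrowed. The relation between Lam\'e operators and quadratic expressions in the generators of $\mathfrak{sl}_2$ is classical \cite{PW}, and isolating a single transition by averaging is a device from quantum control \cite{CMSB}.

\section{Statement of the results}
We begin with some definitions. We write $hol(\Omega)$ for the Fr\'echet space of analytic functions on $\Omega$. Let $A$ be a continuous linear operator on $hol(\Omega)$. A random $f\in hol(\Omega)$ is an \emph{equilibrium} of $A$ if there is a process $(f_t)_{t\ge0}$, with $C^1$ paths in $hol(\Omega)$, such that $\partial_tf_t=Af_t$ and every $f_t$ has the law of $f$. No boundary condition, Markov property or independence is required.

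Let $\B$ be the unit ball of $\C^d$, written $\D$ if $d=1$, and let $L>0$. A random $f\in hol(\B)$ is \emph{$L$-invariant} if $(\det g')^{L/(d+1)}f\circ g$ has the law of $f$ for every automorphism $g$ of $\B$ and every branch of the power. The basic example is the hyperbolic GAF
$$F_L=\sum_{\alpha}\xi_\alpha e_\alpha,\qquad e_\alpha(\zeta)=\Big(\frac{\Gamma(L+|\alpha|)}{\Gamma(L)\,\alpha!}\Big)^{1/2}\zeta^\alpha,$$
where the $\xi_\alpha$ are independent standard complex Gaussian variables. Its covariance is $(1-\zeta\cdot\overline\eta)^{-L}$.

Let $\varphi:Q\to\D$ be the conformal map with $\varphi(1/2)=0$ and $\varphi'(1/2)>0$. By the Schwarz--Christoffel formula,
\begin{equation}\label{lemn}
(\varphi')^2=\varpi^2(1-\varphi^4),\qquad \varpi:=2\int_0^1\frac{ds}{\sqrt{1-s^4}}.
\end{equation}
Let $W_\ell,W_r$ be independent two sided complex Brownian motions, normalized by $\E|W(t)|^2=|t|$. The stationary solution of (\ref{rod}) with $u_\ell=\dot W_\ell$, $u_r=\dot W_r$ is
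\begin{equation}\label{stat}
w(x,t)=-2\int_{-\infty}^t(\partial_x\theta)(x,t-\tau)\,dW_\ell(\tau)+2\int_{-\infty}^t(\partial_x\theta)(x-1,t-\tau)\,dW_r(\tau),
\end{equation}
where $\theta(x,t)=\frac12+\sum_{n\ge1}e^{-n^2\pi^2t}\cos n\pi x$.

\begin{theorem}\label{law}
The solution (\ref{stat}) has a version which solves the heat equation in $hol(Q)$, and at every time it has the law of
$$w_*(z):=\frac{\varphi'(z)}{\sqrt\pi}\,F_2(\varphi(z))=\frac{\varphi'(z)}{\sqrt\pi}\sum_{n\ge0}\sqrt{n+1}\,\xi_n\,\varphi(z)^n .$$
In particular, $g'\cdot(w_*\circ g)$ has the law of $w_*$ for every conformal automorphism $g$ of $Q$.
\end{theorem}

In terms of the kernel $\mathcal K_\ell$ of \cite{LG}, Theorem \ref{law} gives
$$\lim_{T\to\infty}4\big[\mathcal K_\ell(z,v;T)+\mathcal K_\ell(z+1,v+1;T)\big]=\frac{\varphi'(z)\overline{\varphi'(v)}}{\pi\big(1-\varphi(z)\overline{\varphi(v)}\big)^2},$$
which is the Bergman kernel of $Q$.

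For the converse, a single non Euclidean symmetry already forces a Gaussian structure. Let $w_*^{\rm ev}$ and $w_*^{\rm odd}$ be the even and odd parts of $w_*$ with respect to $z\mapsto1-z$. They correspond to the two parts of the reachable space in \cite{LG}.

\begin{theorem}\label{unique}
Let $w\in hol(Q)$ be an equilibrium of $\partial_z^2$ such that $\E|w(z)|$ is locally bounded on $Q$.
\begin{enumerate}
\item Suppose that $g'\cdot(w\circ g)$ has the law of $w$ for one conformal automorphism $g$ of $Q$ which fixes the centre and is not a Euclidean rotation. Then $w$ has the law of $R_0w_*^{\rm ev}+R_1w_*^{\rm odd}$, where $R_0,R_1\ge0$ and the pair $(R_0,R_1)$ is independent of $w_*$.
\item Suppose that $g'\cdot(w\circ g)$ has the law of $w$ for every conformal automorphism $g$ of $Q$. Then $w$ has the law of $Rw_*$, with $R\ge0$ independent of $w_*$.
\end{enumerate}
Conversely, all these functions are equilibria with the stated invariance.
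\end{theorem}

This rigidity is not special to the heat equation. On $hol(\D)$ put
$$E_-=\partial_\zeta,\qquad E_+=\zeta^2\partial_\zeta+L\zeta,\qquad \fg=\operatorname{span}_\C\{\mathrm{Id},\,E_-,\,\zeta\partial_\zeta,\,E_+\}.$$
The space $\fg$ contains the generators of the M\"obius flows, of which every $L$-invariant function is an equilibrium. No operator outside $\fg$ has a non Gaussian invariant equilibrium, in the following sense.

\begin{theorem}\label{rigid}
Let $f\in hol(\B)$ be $L$-invariant, with $0<\E|f(0)|^2<\infty$. Let $A$ be a continuous linear operator on $hol(\B)$, and assume that either
\begin{enumerate}
\item $d=1$ and $A\notin\fg$, or
\item $d\ge1$ and $A$ is a differential operator of order exactly two with analytic coefficients.
\end{enumerate}
Then $f$ is an equilibrium of $A$ if and only if the matrix of $A$ in the basis $(e_\alpha)$ is skew-Hermitian and $f$ has the law of $RF_L$, with $R\ge0$ independent of $F_L$.
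\end{theorem}

As a consequence, conformal symmetry explains both the slopes of the sides of $Q$ and the value $L=2$. Let $\Omega\subsetneq\C$ be a simply connected domain with Riemann map $\phi:\Omega\to\D$. We call $w\in hol(\Omega)$ $L$-invariant if $w=(\phi')^{L/2}f\circ\phi$ with $f$ $L$-invariant.

\begin{theorem}\label{domains}
The operator $\partial_z^2$ on $hol(\Omega)$ has an $L$-invariant equilibrium with finite, nonzero second moments if and only if
$$\Omega=\{x+iy:\ x+y\in J_1,\ x-y\in J_2\}$$
for two open intervals $J_1,J_2$, and either $L=2$ or one of the intervals is $\R$. In that case every such equilibrium has the law of $R\,(\phi')^{L/2}F_L\circ\phi$, with $R\ge0$ independent of $F_L$.
\end{theorem}

Next we obtain all values of $L$ on the square by changing the rod. Take the cross section $\rho=(\varphi')^L$, which vanishes like $x^L$ at $0$, add a lateral loss of heat, and inject white noise fluxes at the tips:
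\begin{equation}\label{spindle}
\begin{gathered}
\partial_th=\cL h:=\rho^{-1}\partial_x(\rho\,\partial_xh)-L(L+1)\varpi^2\varphi^2h,\qquad 0<x<1,\\
-(\rho\,\partial_xh)(0,t)=\dot W_\ell,\qquad(\rho\,\partial_xh)(1,t)=\dot W_r .
\end{gathered}
\end{equation}
The stationary solution is defined by its eigenfunction coefficients, see (\ref{modes}). By (\ref{lemn}) we have $\cL(f\circ\varphi)=\varpi^2(A_Lf)\circ\varphi$, where
\begin{equation}\label{AL}
A_L:=E_-^2-E_+^2=(1-\zeta^4)\partial_\zeta^2-2(L+1)\zeta^3\partial_\zeta-L(L+1)\zeta^2 .
\end{equation}

\begin{theorem}\label{allL}
Let $L>0$ and $\gamma_L:=L(2\varpi)^{2L}\,\Gamma(\frac{L+1}2)^2/\Gamma(L+1)$. The stationary solution of (\ref{spindle}) is $h(\cdot,t)=\gamma_L^{-1/2}f_t\circ\varphi$, where $(f_t)$ solves $\partial_tf_t=\varpi^2A_Lf_t$ in $hol(\D)$ and every $f_t$ has the law of $F_L$.
\end{theorem}

The zeros then form a system of infinitely many particles with a M\"obius invariant stationary law. Their equation of motion contains no noise.

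\begin{corollary}\label{zeros}
Let $\zeta_j$ be the zeros of $f_t$. There is a deterministic sequence of radii $r\uparrow1$ such that, for each fixed $t$, almost surely all the zeros are simple and
$$\frac{\dot\zeta_j}{2\varpi^2}=(L+1)\zeta_j^3-(1-\zeta_j^4)\lim_{r}\Bigg(\sum_{|\zeta_k|<r,\ k\ne j}\frac1{\zeta_j-\zeta_k}+\sum_{|\zeta_k|<r}\frac{\overline{\zeta_k}}{r^2-\overline{\zeta_k}\zeta_j}\Bigg).$$
If $L=1$, the zeros of $h(\cdot,t)$ form the determinantal point process on $Q$ whose kernel, with respect to area, is the Bergman kernel of $Q$.
\end{corollary}

Finally, consider the heat equation on the half space $\{x_1>0\}\subset\R^d$, with a complex space-time white noise as Dirichlet datum. Write $z=(z_1,z')\in\C\times\C^{d-1}$ and $z'^2=z_2^2+\dots+z_d^2$. The analogue of $Q$ is $\mathcal E=\{x+iy\in\C^d:|y|<x_1\}$, see \cite{SW}. Put
$$s(z)=z_1^2+\tfrac12z'^2,\qquad \Phi(z)=\Big(\frac{1-s(z)}{1+s(z)},\ \frac{\sqrt2\,z'}{1+s(z)}\Big).$$

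\begin{theorem}\label{half}
Let $L=(d+3)/2$. The map $\Phi$ is a biholomorphism from $\mathcal E$ onto $\B$, and at every time the stationary solution has the law of
$$C_d\,z_1(1+s(z))^{-L}F_L(\Phi(z))$$
for a constant $C_d>0$. Hence the law of its zero set is invariant under the automorphism group $PU(d,1)$ of $\mathcal E$. Conversely, if $z_1(1+s)^{-L}f\circ\Phi$ is an equilibrium of $\sum_j\partial_{z_j}^2$, with $f$ $L$-invariant and $\E|f(0)|^2<\infty$, then $f$ has the law of $RF_L$, with $R\ge0$ independent of $F_L$.
\end{theorem}

Section \ref{prelim} contains a Green formula and the algebraic lemmas behind the rigidity. The theorems are proved in Section \ref{proofs}.

\section{Preliminaries}\label{prelim}
By (\ref{lemn}), $\varphi$ extends to an even analytic function near $0$, with
\begin{equation}\label{tip}
\varphi(x)=-1+\varpi^2x^2+O(x^4),\qquad \varphi(1-x)=-\varphi(x).
\end{equation}
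Multiplication by the smooth positive function $(\varphi'/\sin\pi x)^{L/2}$ turns $\cL$, with zero flux at the tips, into the Gegenbauer operator $\partial_x^2+L\pi\cot(\pi x)\partial_x$ plus a smooth bounded potential. So we have the following standard facts. The space $L^2(\rho\,dx)$ has an orthonormal basis of real eigenfunctions $\psi_n$, smooth on $[0,1]$, with $\cL\psi_n=-\lambda_n\psi_n$ and $0<\lambda_n\sim\pi^2n^2$, and $\|\psi_n\|_\infty$ grows at most polynomially. In particular, every $\chi\in C_c^\infty(0,1)$ has rapidly decreasing coefficients and a uniformly convergent expansion.

The stationary solution of (\ref{spindle}) is, by definition, the one whose coefficients $\int_0^1h(x,t)\psi_n(x)\rho(x)\,dx$ are
\begin{equation}\label{modes}
X_n(t)=\int_{-\infty}^te^{-\lambda_n(t-\tau)}\big(\psi_n(0)\,dW_\ell(\tau)+\psi_n(1)\,dW_r(\tau)\big).
\end{equation}

\begin{lemma}\label{green}
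Let $k(x,y)=(1-\varphi(x)\varphi(y))^{-L}$. For all $m,n$,
$$\int_0^1\!\!\int_0^1k(x,y)\psi_m(x)\psi_n(y)\rho(x)\rho(y)\,dx\,dy=\gamma_L\,\frac{\psi_m(0)\psi_n(0)+\psi_m(1)\psi_n(1)}{\lambda_m+\lambda_n}.$$
\end{lemma}
\begin{proof}
Applying $E_-$ to $(1-\zeta\eta)^{-L}$ in one variable gives the same result as applying $E_+$ in the other. Hence (\ref{AL}) gives $(\cL_x+\cL_y)k=0$ in $(0,1)^2$.

Apply Green's formula, with weight $\rho(x)\rho(y)$, to $k$ and $\psi_m(x)\psi_n(y)$ on the unit square with quarter discs of radius $r$ removed at $(0,0)$ and $(1,1)$. The straight sides contribute nothing, because the weight vanishes there. On the arc $(x,y)=r(\cos\vartheta,\sin\vartheta)$, (\ref{tip}) gives $k=O(r^{-2L})$ and
\begin{align*}
\partial_rk&=-2L\varpi^{-2L}r^{-2L-1}(1+O(r^2)),\\
\rho(x)\rho(y)&=(2\varpi^2r)^{2L}(\cos\vartheta\sin\vartheta)^L(1+O(r^2)).
\end{align*}
The other arc is symmetric. Since $2L(2\varpi)^{2L}\int_0^{\pi/2}(\cos\vartheta\sin\vartheta)^Ld\vartheta=\gamma_L$, the formula follows by letting $r\to0$.
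\end{proof}

We now work on $\B\subset\C^d$, with $L>0$ fixed. Write $f=\sum a_\alpha(f)e_\alpha$, and let $\mathcal H$ be the Hilbert space with orthonormal basis $(e_\alpha)$. The norms $\|f\|_r=(\sum r^{2|\alpha|}|a_\alpha|^2)^{1/2}$, $0<r<1$, define the topology of $hol(\B)$. The matrix of an operator $A$ is $A_{\alpha\beta}=a_\alpha(Ae_\beta)$.

Let $\cP_n$ be the space of homogeneous polynomials of degree $n$, and $\cP_{\le N}=\bigoplus_{n\le N}\cP_n$. For $I\subset\mathbb N_0$, let $\Pi_I$ be the projection that keeps the terms with degree in $I$, and write $\Pi_n=\Pi_{\{n\}}$. An operator $B$ is \emph{homogeneous of degree $k$} if $B\cP_n\subset\cP_{n+k}$ for all $n$. It is then continuous on $hol(\B)$ exactly when the norms $\|B\Pi_n\|$ grow subexponentially, and in that case so is its formal adjoint $B^*$ in $\mathcal H$.

\begin{remark}\label{version}
Suppose that $(f_t)$ is jointly measurable, that every $f_t$ has the law of $F_L$, and that $f_t=f_0+\int_0^tAf_\tau\,d\tau$ almost surely for each $t$. The integral exists because $\E\|F_L\|_r<\infty$. The right hand side is a continuous version of $(f_t)$. This version satisfies the same integral equation, so it has $C^1$ paths and solves $\partial_tf_t=Af_t$.
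\end{remark}

For the rest of this section, fix a random $f\in hol(\B)$ with $\E|f(\zeta)|$ locally bounded. By Cauchy's formula, $\E\|f\|_r<\infty$ for all $r<1$. A \emph{test function} is a function $G=\Psi(\ell_1,\dots,\ell_N)$ on $hol(\B)$, where the $\ell_j$ are continuous linear functionals and $\Psi\in C_c^\infty(\C^N;\R)$. We write $G'$ for its real differential. Let $\cS$ be the real vector space of continuous operators $A$ that have a skew-Hermitian matrix and satisfy
\begin{equation}\label{inf}
\E\big[G'(f)Af\big]=0\qquad\text{for every test function }G.
\end{equation}
By a cutoff, (\ref{inf}) extends to smooth $\Psi$ with bounded gradient.

\begin{lemma}\label{lie}
\begin{enumerate}
\item If $f$ is an equilibrium of $A$, then (\ref{inf}) holds.
\item $\cS$ is closed under commutators, under pointwise limits of sequences, and under conjugation by unitary operators of degree $0$ that preserve the law of $f$.
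\item If $A\in\cS$ maps $\cP_{\le N}$ into itself, then the law of the Taylor polynomial of $f$ of degree $N$ is invariant under $e^{tA}$, $t\in\R$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Take expectations in $G(f_1)-G(f_0)=\int_0^1G'(f_t)Af_t\,dt$.

(2) For conjugation by $U$, apply (\ref{inf}) to $G\circ U$. For limits, use the Banach--Steinhaus theorem and dominated convergence. Now let $A,B\in\cS$, and let $G$ be a test function. The matrix of $[A,B]$ is skew-Hermitian. Put $y(f)=(\ell_j(Af),\ell_j(Bf))_{j\le N}$ and $\chi_M=\chi(y/M)$, where $\chi\in C_c^\infty$ equals $1$ on the unit ball. Apply (\ref{inf}) for $A$ to the function $\chi_M(f)\,G'(f)Bf$, apply it for $B$ to $\chi_M(f)\,G'(f)Af$, and subtract. The second derivatives of $G$ cancel, and we get
$$\E\big[\chi_M\,G'(f)[A,B]f\big]=\E\big[(\chi_M'Af)(G'Bf)-(\chi_M'Bf)(G'Af)\big].$$
On the support of $\chi_M'$ we have $M\le|y|\le CM$. So the integrand on the right is bounded by $C\|f\|_r\mathbf 1_{|y|\ge M}$ for some $r<1$. Let $M\to\infty$.

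(3) The matrix is skew-Hermitian, so $A$ commutes with the projection onto $\cP_{\le N}$. If $p$ is the Taylor polynomial, (\ref{inf}) applied to $\Psi(e^{tA}p)$ gives $\frac d{dt}\E\Psi(e^{tA}p)=0$.
\end{proof}

Let $\fs$ be the set of homogeneous operators in $\cS+i\cS$. Thus a continuous homogeneous $B$ is in $\fs$ if and only if $B-B^*$ and $i(B+B^*)$ are in $\cS$. By Lemma \ref{lie}, $\fs$ is closed under adjoints, commutators, complex linear combinations in a fixed degree, and the conjugations in Lemma \ref{lie}(2). It also contains the limit of a sequence $B_j\in\fs$ of fixed degree which converges on each $\cP_n$, provided that $\sup_j\|B_j\Pi_n\|$ is subexponential.

We call $D$ \emph{diagonal} if it acts on each $\cP_n$ as a scalar $d_n$.

\begin{lemma}\label{select}
Let $D\in\fs$ be diagonal with real entries $d_n$, let $B\in\fs$ have degree $k\ge1$, and let $\omega\in\R$. Then $B\Pi_I\in\fs$ for $I=\{n:d_{n+k}-d_n=\omega\}$.
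\end{lemma}
\begin{proof}
We have $iD\in\cS$, so $e^{itD}$ preserves the law of $f$ by Lemma \ref{lie}(3). Hence $\fs$ contains
$$\frac1T\int_0^Te^{-it\omega}e^{itD}Be^{-itD}dt=\sum_n\Big(\frac1T\int_0^Te^{it(d_{n+k}-d_n-\omega)}dt\Big)B\Pi_n .$$
Let $T\to\infty$.
\end{proof}

We will use Schoenberg's theorem \cite{schoenberg} in the following form. If every initial segment of an infinite sequence of real random variables has a rotation invariant law, then the sequence has the law of $(R\,Y_n)$, where the $Y_n$ are independent standard Gaussian variables and $R\ge0$ is independent of them.

Put $E_{+,j}=\zeta_j(\zeta\cdot\partial+L)$. A computation on monomials gives $E_{+,j}^*=\partial_j$.

\begin{lemma}\label{gauss}
Suppose that $f$ is $L$-invariant.
\begin{enumerate}
\item The operators $\partial_j$ and $E_{+,j}$, and the homogeneous components of any $A\in\cS$, belong to $\fs$.
\item If $E_{+,j}\Pi_n\in\fs$ for all $j$ and $n$, then $f$ has the law of $RF_L$, with $R\ge0$ independent of $F_L$.
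\item The hypothesis of (2) holds if $\fs$ contains a diagonal operator whose entries form a strictly convex real sequence.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) For $c\in\C$, the operator $c\,\partial_j-\overline cE_{+,j}$ generates the weighted action of a one parameter group of automorphisms. So $f$ is an equilibrium of it, and it lies in $\cS$. Next, let $U_\vartheta f=f(e^{i\vartheta}\cdot)$. A unimodular multiple of $U_\vartheta$ preserves the law of $f$. The component of $A$ of degree $k$ is $\frac1{2\pi}\int_0^{2\pi}e^{-ik\vartheta}U_\vartheta AU_\vartheta^{-1}d\vartheta$, and it lies in $\cS+i\cS$ by Lemma \ref{lie}(2).

(2) For a polynomial $p$, let $T_p$ be the operator $q\mapsto q(0)p$. We have $E_{+,j}\Pi_0=L\,T_{\zeta_j}$ and
$$[E_{+,j}\Pi_n,T_p]=(n+L)\,T_{\zeta_jp},\qquad p\in\cP_n,\ n\ge1.$$
By induction, $T_p\in\fs$ for every homogeneous $p$ of positive degree. The operators $T_p-T_p^*\in\cS$ with $1\le\deg p\le N$ generate the Lie algebra $\mathfrak{su}(\cP_{\le N})$. By Lemma \ref{lie}(3), the law of $(a_\alpha(f))_{|\alpha|\le N}$ is invariant under the special unitary group, which is transitive on spheres. Schoenberg's theorem applies.

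(3) The differences $d_{n+1}-d_n$ are distinct, so this follows from (1) and Lemma \ref{select}.
\end{proof}

When $d=1$ we will use the formulas
\begin{equation}\label{ladder}
E_+e_n=c_ne_{n+1},\qquad E_-e_n=c_{n-1}e_{n-1},\qquad c_n=\sqrt{(n+1)(n+L)},\quad c_{-1}=0 .
\end{equation}

\section{Proofs of the results}\label{proofs}

\begin{proof}[Proof of Theorems \ref{law} and \ref{allL}]
By (\ref{lemn}), $\rho\,(1-\varphi^2)^{-L/2}$ is bounded on $(0,1)$. Hence $F_L\circ\varphi\in L^1(\rho\,dx)$ almost surely. On the Borel set of those $f\in hol(\D)$ for which $f\circ\varphi\in L^1(\rho\,dx)$, define
$$\Lambda f=\Big(\int_0^1f(\varphi(x))\psi_n(x)\rho(x)\,dx\Big)_n .$$
This Borel map is injective, because every $\chi\in C_c^\infty(0,1)$ has a uniformly convergent expansion. So it has a Borel inverse on its range.

By (\ref{modes}),
$$\E\big[X_m(t)\overline{X_n(t)}\big]=\frac{\psi_m(0)\psi_n(0)+\psi_m(1)\psi_n(1)}{\lambda_m+\lambda_n}.$$
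Lemma \ref{green} shows that the circular complex Gaussian sequences $\Lambda F_L$ and $\gamma_L^{1/2}(X_n(t))_n$ have the same covariance, hence the same law. Therefore $f_t:=\Lambda^{-1}(\gamma_L^{1/2}X(t))$ is defined almost surely for each $t$, is jointly measurable, and has the law of $F_L$. The function $h(\cdot,t)=\gamma_L^{-1/2}f_t\circ\varphi$ has the coefficients (\ref{modes}).

Let $\chi=\sum\chi_n\psi_n\in C_c^\infty(0,1)$. Multiply
$$dX_n=-\lambda_nX_n\,dt+\psi_n(0)\,dW_\ell+\psi_n(1)\,dW_r$$
by $\chi_n$ and sum over $n$. The noise disappears, since $\chi(0)=\chi(1)=0$, and we obtain
$$\int_0^1\big(h(x,t)-h(x,0)\big)\chi\rho\,dx=\int_0^t\!\!\int_0^1h(x,\tau)\,(\cL\chi)\,\rho\,dx\,d\tau .$$
Let $\chi$ run over a countable dense set. Integration by parts and the identity theorem give $f_t=f_0+\varpi^2\int_0^tA_Lf_\tau\,d\tau$ almost surely. Remark \ref{version} completes the proof of Theorem \ref{allL}.

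Now take $L=2$. From (\ref{lemn}) we get $\varphi'''=-6\varpi^2\varphi^2\varphi'$, and so
\begin{equation}\label{conj}
\partial_z^2(\varphi'h)=\varphi'\,\cL h .
\end{equation}
Thus $\psi_n=\sqrt2\sin(n\pi x)/\varphi'$ and $\lambda_n=n^2\pi^2$. By (\ref{tip}),
$$2\varpi^2\psi_n(0)=\sqrt2\,n\pi,\qquad 2\varpi^2\psi_n(1)=(-1)^{n+1}\sqrt2\,n\pi .$$
Testing (\ref{stat}) against $C_c^\infty(0,1)$ and comparing with (\ref{modes}), we find $w=2\varpi^2\varphi'h$. Since $\gamma_2=4\pi\varpi^4$, this is $w(\cdot,t)=\pi^{-1/2}\varphi'\,f_t\circ\varphi$. It solves the heat equation by (\ref{conj}). The last assertion of Theorem \ref{law} is the $2$-invariance of $F_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unique}]
Let $L=2$ and write $w=\pi^{-1/2}\varphi'\,f\circ\varphi$. By (\ref{conj}) and a change of time scale, $f$ is an equilibrium of $E_-^2-E_+^2$. The matrix of this operator is skew-Hermitian, so it belongs to $\cS$.

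(1) We have $\varphi\circ g=e^{i\vartheta}\varphi$ with $\vartheta\notin\frac\pi2\mathbb Z$. The unitary operator $f\mapsto e^{i\vartheta}f(e^{i\vartheta}\cdot)$ preserves the law of $f$, and conjugation by it gives
$$e^{-2i\vartheta}E_-^2-e^{2i\vartheta}E_+^2\in\cS .$$
Since $e^{2i\vartheta}$ is not real, it follows that $E_-^2,E_+^2\in\fs$. By (\ref{ladder}), their commutator is diagonal with entries
$$d_n=c_n^2c_{n+1}^2-c_{n-2}^2c_{n-1}^2=8(n+1)^3+4(n+1),$$
where the second product is $0$ for $n=0,1$. This sequence is strictly convex, so the numbers $d_{n+2}-d_n$ are distinct. By Lemma \ref{select}, $E_+^2\Pi_n\in\fs$ for every $n$.

The operator $E_+^2\Pi_n$ is a nonzero multiple of the matrix unit $e_n\mapsto e_{n+2}$. By Lemma \ref{lie}(3), the law of $f$ is invariant under $SU(2)$ acting on the pair $(a_n,a_{n+2})$. Hence it is invariant under the special unitary group of any initial segment of $(a_0,a_2,a_4,\dots)$, and under that of any initial segment of $(a_1,a_3,a_5,\dots)$.

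Apply Schoenberg's theorem to the even coefficients, conditionally on the odd ones. We get $a_{2n}=R_0\xi_{2n}$, where $R_0^2=\lim_N N^{-1}\sum_{n<N}|a_{2n}|^2$ and $(\xi_{2n})$ is a standard Gaussian sequence independent of $R_0$ and of the odd coefficients. On the event $R_0=0$ we use an auxiliary independent sequence. The same argument applies with the parities exchanged, and the two conclusions together give (1).

(2) Now $f$ is $2$-invariant, and $\fs$ contains the diagonal operator found above. Lemma \ref{gauss} gives the result.

For the converse, note that the heat equation preserves parity, and that the automorphisms fixing the centre only multiply each $\xi_n$ by a unimodular constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rigid}]
\emph{Sufficiency.} The rows of the matrix of $A$ are square summable, because $A$ is continuous. If the matrix is skew-Hermitian, so are the columns, and $A$ restricted to polynomials is a skew-symmetric operator in $\mathcal H$. The operator $A\oplus(-A)$ has equal deficiency indices, so it has a skew-adjoint extension $\widetilde A$ in $\mathcal H\oplus\mathcal H$.

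Let $\Xi$ be an antilinear isometry from $\mathcal H\oplus\mathcal H$ onto a space of circular complex Gaussian variables, and put $a_\alpha(t)=\Xi(e^{-t\widetilde A}(e_\alpha,0))$. For each $t$ these variables are independent standard Gaussians, and in mean square
$$\dot a_\alpha(t)=-\sum_\beta\overline{A_{\beta\alpha}}\,a_\beta(t)=\sum_\beta A_{\alpha\beta}\,a_\beta(t).$$
The process $f_t=\sum a_\alpha(t)e_\alpha$ is continuous in probability, so it has a measurable version. By Remark \ref{version}, $F_L$ is an equilibrium of $A$, and then so is $RF_L$.

\smallskip
\emph{Necessity.} Let $f$ be an equilibrium of $A$, and let $\sigma^2=\E|f(0)|^2$. Invariance gives $\E|f(\zeta)|^2=\sigma^2(1-|\zeta|^2)^{-L}$. By polarization $f$ has the covariance of $\sigma F_L$, that is, $\E[a_\alpha\overline{a_\beta}]=\sigma^2\delta_{\alpha\beta}$. Differentiate $a_\alpha(f_t)\overline{a_\beta(f_t)}$, integrate over $0\le t\le1$ and take expectations. This gives $A_{\alpha\beta}+\overline{A_{\beta\alpha}}=0$. So $A\in\cS$, and its homogeneous components lie in $\fs$. By Lemma \ref{gauss}, it remains to prove that $E_{+,j}\Pi_n\in\fs$ for all $j,n$.

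\smallskip
\emph{Case (1), first step: $\fs$ contains a diagonal operator whose entries are not an affine function of $n$.} Suppose the contrary. We show that $\fs\subset\fg$, which gives the contradiction $A\in\fg$. Degree $0$ is covered by the supposition, and by taking adjoints we need only consider degrees $k\ge1$. So let $B\in\fs$ with $Be_n=\beta_ne_{n+k}$, and put $\beta_n=0$ for $n<0$. The entries $|\beta_n|^2-|\beta_{n-k}|^2$ of $[B^*,B]$ are affine in $n$.

Let $k=1$. The entries $c_n\beta_n-c_{n-1}\beta_{n-1}$ of $[E_-,B]$ are affine, so $c_n\beta_n$ is $n+1$ times an affine function. After subtracting a multiple of $E_+$ from $B$, we have $c_n\beta_n=\kappa(n+1)$ for a constant $\kappa$. Then
$$|\beta_n|^2=|\kappa|^2\,\frac{n+1}{n+L}.$$
This must also be $n+1$ times an affine function, so $\kappa=0$. Thus the elements of degree $1$ are the multiples of $E_+$.

Let $k=2$. Then $[E_-,B]=\kappa E_+$ for some $\kappa$, which means $c_{n+1}\beta_n-c_{n-1}\beta_{n-1}=\kappa c_n$. Multiplying by $c_n$ and summing, we get $c_nc_{n+1}\beta_n=\kappa(n+1)(n+2)(2n+3L)/6$. Therefore
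$$|\beta_n|^2=\frac{|\kappa|^2}{36}\,(n+1)(n+2)\,\frac{(2n+3L)^2}{(n+L)(n+L+1)} .$$
Since $|\beta_n|^2-|\beta_{n-2}|^2$ is affine, this rational function equals $n+2$ times an affine function at the even integers $n\geq 0$, and $n+1$ times an affine function at the odd ones. So it is a constant multiple of $(n+1)(n+2)$. The last fraction is not constant, because its denominator has two distinct roots. Hence $\kappa=0$ and $B=0$.

Let $k\ge3$. By induction $[E_-,B]=0$, that is, $c_{n+k-1}\beta_n=c_{n-1}\beta_{n-1}$. So $B=0$, and the first step is proved.

\smallskip
\emph{Case (1), second step.} Let $\mathcal I$ be the family of sets $I\subset\mathbb N_0$ with $E_+\Pi_I\in\fs$. It contains $\mathbb N_0$ and is closed under complements. We may take the diagonal operator of the first step to be real. By Lemma \ref{select}, $\mathcal I$ then contains a set other than $\emptyset$ and $\mathbb N_0$.

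Let $I\in\mathcal I$ have indicator function $\varepsilon_n$. The operator $[\Pi_IE_-,E_+\Pi_I]\in\fs$ is diagonal with entries $c_n^2\varepsilon_n-c_{n-1}^2\varepsilon_{n-1}$, whose successive differences are
$$\delta^I_n=c_{n+1}^2\varepsilon_{n+1}-2c_n^2\varepsilon_n+c_{n-1}^2\varepsilon_{n-1}.$$
By Lemma \ref{select}, the level sets of $\delta^I$, and their intersections with $I$, belong to $\mathcal I$. We use this three times.

First, $\mathcal I$ contains a nonempty finite set. To see this, we may assume that some $I\in\mathcal I$ is infinite and has an infinite complement. Then the triple $(\varepsilon_{n-1},\varepsilon_n,\varepsilon_{n+1})$ is nonconstant for infinitely many $n$, and $|\delta_n^I|\to\infty$ along these $n$ because $c_n^2\sim n^2$. For the other $n\geq1$ we have $\delta^I_n\in\{0,2\}$. So some level set is finite and nonempty.

Second, if $I\in\mathcal I$ is finite, then $\{n\}\in\mathcal I$ for all $n\in I$. By induction on the size of $I$, it suffices to show that $\delta^I$ is not constant on $I$ when $I$ has at least two points. Let $N=\max I$. If $N-1\in I$, then
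$$\delta^I_{N-1}\ge c_N^2-2c_{N-1}^2>c_{N-1}^2-2c_N^2=\delta^I_N.$$
If $N-1\notin I$, then $\delta_M^I\ge-2c_M^2>-2c_N^2=\delta_N^I$ for every other $M\in I$.

Third, if $\{N\}\in\mathcal I$, then $\{N-1,N+1\}\cap\mathbb N_0$ is a level set of $\delta^{\{N\}}$, so it belongs to $\mathcal I$.

Together these facts show that all singletons belong to $\mathcal I$, as required.

\smallskip
\emph{Case (2).} Some homogeneous component of $A$ has order exactly two. If its degree is $k$, its leading coefficients are homogeneous polynomials of degree $k+2$. Taking $k+2$ commutators with suitable operators $\partial_j$, we find in $\fs$ a nonzero operator $\sum q_{ij}\partial_i\partial_j$ with constant coefficients. The group $U(d)$ acts on $\fs$ by conjugation and acts irreducibly on quadratic forms, so $\partial_1^2\in\fs$. A computation gives, for $|\alpha|=n$,
$$[E_{+,1},[E_{+,1},\partial_1^2]]\,\zeta^\alpha=\big(2\alpha_1(\alpha_1-1)+8\alpha_1(n+L)+2(n+L)(n+L+1)\big)\zeta^\alpha .$$
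Average this operator over $U(d)$. By Schur's lemma we obtain a diagonal element of $\fs$ whose entries are the normalized traces on $\cP_n$, namely
$$\frac{4n(n-1)}{d(d+1)}+\frac{8n(n+L)}d+2(n+L)(n+L+1).$$
This sequence is strictly convex, and Lemma \ref{gauss}(3) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{domains}]
Let $\psi=\phi^{-1}$ and $P=(\psi')^{-2}=\sum_{j\ge0}p_j\zeta^j$, and put $p_j=0$ for $j<0$. The substitution $w=(\phi')^{L/2}f\circ\phi$ turns $\partial_z^2$ into an operator $A=P\partial_\zeta^2+\cdots$ of order two. By Theorem \ref{rigid}, we only have to decide when its matrix is skew-Hermitian.

For fixed $k\in\mathbb Z$ we have $A_{n+k,n}=p_{k+2}n^2+O(n)$. So a necessary condition is
\begin{equation}\label{self}
p_{2+k}=-\overline{p_{2-k}},\qquad k\in\mathbb Z.
\end{equation}
It says that $P$ is a polynomial of degree $4$ and that $\zeta^{-2}P(\zeta)$ is purely imaginary on the unit circle. The roots are then symmetric with respect to the circle and none is in $\D$, so they all lie on the circle. Hence $\psi'=P^{-1/2}$ is the Schwarz--Christoffel formula for a convex, possibly unbounded, polygon. Its sides have slopes $\pm1$, since $(\frac d{d\vartheta}\psi(e^{i\vartheta}))^2=-\zeta^2/P(\zeta)$ at $\zeta=e^{i\vartheta}$. Thus $\Omega$ has the stated form.

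Conversely, such a domain is a rectangle, a half strip, a strip, a quadrant or a half plane. By the Schwarz--Christoffel formula, $P$ is a quartic whose roots have multiplicities $(1,1,1,1)$, $(1,1,2)$, $(2,2)$, $(1,3)$ or $(4)$ respectively. The slopes of the sides give (\ref{self}).

Assume now (\ref{self}). If $L=2$, then $Af=(Pf'+\frac12P'f)'$ and
$$\langle A\zeta^n,\zeta^m\rangle_{\mathcal H}=\tfrac12(m+n+2)\,p_{m-n+2},$$
so the matrix is skew-Hermitian. For general $L$, put
$$\cB(z,v)=\phi'(z)\overline{\phi'(v)}\,\big(1-\phi(z)\overline{\phi(v)}\big)^{-2}.$$
Expanding $(1-\zeta\overline\eta)^{-L}=\sum e_n(\zeta)\overline{e_n(\eta)}$, we see that the matrix is skew-Hermitian if and only if $(\partial_z^2+\partial_{\overline v}^2)\cB^{L/2}=0$. We have just proved this for $L=2$, and therefore
$$(\partial_z^2+\partial_{\overline v}^2)\cB^{L/2}=\tfrac L2\big(\tfrac L2-1\big)\cB^{L/2-2}(\partial_z\cB+i\partial_{\overline v}\cB)(\partial_z\cB-i\partial_{\overline v}\cB).$$
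If $L\ne2$, this vanishes exactly when one of the last two factors vanishes identically, that is, when $\cB(z,z)$ is constant along one of the directions $e^{\pm i\pi/4}$. That is the case if $J_1$ or $J_2$ is $\R$, by translation invariance. It is impossible otherwise, because $\cB(z,z)\to\infty$ at the finite boundary points of $\Omega$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{zeros}]
The zeros of $F_L$ are almost surely simple \cite[Chapter 2]{HKPV}. Write $f=f_t$. The implicit function theorem and (\ref{AL}) give
$$\dot\zeta_j=-\varpi^2\Big((1-\zeta_j^4)\frac{f''(\zeta_j)}{f'(\zeta_j)}-2(L+1)\zeta_j^3\Big).$$
By the Poisson--Jensen formula, for $|\zeta|<r$,
\begin{gather*}
\frac{f'(\zeta)}{f(\zeta)}=\sum_{|\zeta_k|<r}\Big(\frac1{\zeta-\zeta_k}+\frac{\overline{\zeta_k}}{r^2-\overline{\zeta_k}\zeta}\Big)+H_r(\zeta),\\
H_r(\zeta)=\frac1\pi\int_0^{2\pi}\frac{re^{i\vartheta}}{(re^{i\vartheta}-\zeta)^2}\log|f(re^{i\vartheta})|\,d\vartheta .
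\end{gather*}
The kernel in $H_r$ has integral zero, and $\E\log|f(re^{i\vartheta})|$ does not depend on $\vartheta$, so $\E H_r=0$. The variance of $\log|f(re^{i\vartheta})|$ is an absolute constant. The covariance at two distinct angles tends to $0$ as $r\to1$, because the correlation of the two Gaussian variables does. Hence $\E|H_r(\zeta)|^2\to0$ locally uniformly. Since $H_r$ is analytic, along a deterministic sequence of radii we have almost surely $H_r\to0$ locally uniformly. The formula follows, because $f'/f-1/(\zeta-\zeta_j)$ takes the value $f''(\zeta_j)/(2f'(\zeta_j))$ at $\zeta_j$.

By the theorem of Peres and Vir\'ag \cite{PV}, the zeros of $F_1$ form the determinantal process with kernel $\pi^{-1}(1-\zeta\overline\eta)^{-2}$. The last assertion follows by the change of variables $\zeta=\varphi(z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{half}]
Put
$$S(z,v)=s(z)+\overline{s(v)}-z'\cdot\overline{v'}=z_1^2+\overline{v_1}^{\,2}+\tfrac12(z'-\overline{v'})^2 .$$
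Then $S(z,z)=2(x_1^2-|y|^2)$. So $z\mapsto(s(z),z')$ maps $\mathcal E$ biholomorphically onto the Siegel domain $\{2\Re s>|z'|^2\}$; the inverse is given by the principal square root of $s-\frac12z'^2$. Composing with the Cayley transform gives $\Phi$, and
\begin{equation}\label{cayley}
1-\Phi(z)\cdot\overline{\Phi(v)}=\frac{2S(z,v)}{(1+s(z))(1+\overline{s(v)})}.
\end{equation}
If $W$ is the white noise on $\R\times\R^{d-1}$, the stationary solution is
$$w(z,t)=\int_{-\infty}^t\int_{\R^{d-1}}\frac{z_1}{(4\pi)^{d/2}(t-\tau)^{d/2+1}}\exp\Big(-\frac{z_1^2+(z'-a)^2}{4(t-\tau)}\Big)W(d\tau,da).$$
For $z\in\mathcal E$ the kernel and its derivatives are square integrable, locally uniformly in $z$. A Gaussian integration in $a$ gives
$$\E\big[w(z,t)\overline{w(v,t)}\big]=C\,z_1\overline{v_1}\int_0^\infty\tau^{-(d+5)/2}e^{-S(z,v)/(4\tau)}d\tau=C'\,\frac{z_1\overline{v_1}}{S(z,v)^{L}}$$
with positive constants $C,C'$. By (\ref{cayley}), this is the covariance of $C_d\,z_1(1+s)^{-L}F_L\circ\Phi$ for a suitable $C_d>0$.

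The factor $z_1(1+s)^{-L}$ has no zeros in $\mathcal E$. This gives the invariance of the zero set. It also shows that the substitution $w=z_1(1+s)^{-L}f\circ\Phi$ turns the Laplacian into an operator of order two with analytic coefficients on $\B$. The converse is then Theorem \ref{rigid}(2), unless $\E|f(0)|^2=0$, in which case $f=0$ and we take $R=0$.
\end{proof}

\section*{Conclusion}
In the limit of infinite time, the kernel introduced in \cite{LG} is the covariance of a conformally invariant Gaussian function. Up to a random factor, this function is the only equilibrium of the rod that has this invariance and a finite first moment. Our uniqueness statements concern the law at one time, not the whole process, and we have not obtained a closed form for the kernel at finite $T$.

We leave two questions open. With real white noises, the proof of Theorem \ref{law} gives the same series with real Gaussian coefficients, whose law is invariant under the automorphisms of $Q$ that fix both ends of the rod. Does this one parameter symmetry characterize it among real equilibria? It would also be interesting to know whether Theorem \ref{unique} holds with no moment condition.

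\end{document}
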